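# VARIANCE STABILIZATION AND FALSE PEAKS IN LOCAL-LIKELIHOOD DISCONTINUITY POINT ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A discontinuity point in a generalized linear model can be estimated by the point at which the right and left local-likelihood fits differ most. This paper asks on which scale the absolute difference should be taken. The link is canonical, the natural parameter ranges over the real line, and the one-sided kernel is nonincreasing. If the variance is a concave function of the mean, as for Gaussian, Poisson and binomial responses, the variance-stabilizing scale gives the rate $n^{-1}$ for every fixed jump and every polynomial order. Neither the link scale nor the mean scale has this property. For Poisson responses, the biweight kernel and a sufficiently large jump, the link scale fails at every order $p\ge1$ and the mean scale fails at $p=2$. The location error is then of the order of the bandwidth, and the estimated jump has the wrong sign. The positive result rests on a deviance inequality for polynomial fits to a step function.

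AMS 2020 subject classifications. Primary 62G08, 62J12; Secondary 62G20, 41A10.
Keywords. Deviance, Gibbs phenomenon, local likelihood, one-sided kernel, rate of convergence, variance-stabilizing transformation.

## 1. INTRODUCTION

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. Given $X=x$, let $Y$ have density

$$\exp\{y\eta(x)-b(\eta(x))\} \tag{1.1}$$

with respect to a fixed measure. The known function $b$ is finite on the whole real line and $b''>0$. Thus $\eta$ is the regression function under the canonical link, and the conditional mean is $m=b'(\eta)$. The function $\eta$ jumps at an unknown point $\tau$.

Building on the local-likelihood smoother of Fan *et al.* (1995), Huh (2004) fitted polynomials of order $p$ to the right and to the left of each point, and estimated $\tau$ by maximizing the difference of the two intercepts. The estimator is introduced there on the scale of $\eta$, for a jump of known sign. The theory is given for $p=0$ on the scale of $m$, with the remark that the order hardly matters. The simulations maximize the absolute difference, which is the natural choice when the sign is unknown, and use $p=1$ for Poisson data. For $p=0$ all these variants peak at the discontinuity. Is this still so for $p\ge1$? If not, is there a scale on which it is?

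The difficulty arises when $\tau$ lies inside one of the two windows. A polynomial fitted across a step oscillates, and its intercept can move in the direction opposite to the jump. This creates a false peak in the absolute difference. For count data on the link scale, the false peak is shown below to be exponentially large in the jump size, so that the clearest jumps are the ones that are misplaced. On the mean scale it can also exceed the true peak. The main result is that this cannot happen on the variance-stabilizing scale, for any order and any jump, provided that the variance function is concave and the kernel is nonincreasing. The reason is deterministic and concerns the shape of the noiseless fit.

In ordinary regression, one-sided fits were used for this purpose by Müller (1992), Loader (1996) and Huh and Park (2004). Grégoire and Hamrouni (2002) obtained the rate $n^{-1}$ and a compound Poisson limit for local linear fits. These methods are linear in the responses, so the relative height of a false peak does not depend on the jump, and it can be controlled by a condition on the filter alone. Wu and Zhou (2019) impose such a condition, their (W2), and construct filters of every order that satisfy it.

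For likelihood fits the relative height depends on the two levels. Huh (2010) studied asymptotic distributions for local polynomial likelihood estimators of a change point. Kirch and Reckruehm (2022) considered differences of general moving M-estimators, and their Theorem 3.2 locates each change to within one bandwidth. Dehling *et al.* (2026) showed, in the different setting of U-statistics, that a nonlinear contrast can yield an inconsistent maximizer. Variance-stabilizing transformations are classical (Anscombe, 1948), and Brown *et al.* (2010) apply them to binned data in nonparametric regression. To our knowledge, it has not been determined before whether any scale makes the true peak of the local-likelihood difference dominant for all jumps and all orders.

Section 2 defines the estimators and their noiseless counterparts. Section 3 states the results, and Section 4 applies them to binary and count responses. Section 5 gives the proofs.

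## 2. MODEL AND ESTIMATION

The following assumption describes the discontinuity.

(A1) For some $\tau\in(0,1)$, the function $\eta$ is continuous on $[0,\tau)$ and on $[\tau,1]$, and has a finite left limit $\eta_-$ at $\tau$. With $\eta_+=\eta(\tau)$, the jump $\Delta=\eta_+-\eta_-$ is not zero.

Let $\Pi_p$ be the space of polynomials of degree at most $p$, and write $U_j=|X_j-x|/h$. The right fit $\widehat P_x^+$ minimizes

$$\sum_{X_j\ge x}K(U_j)\{b(P(U_j))-Y_jP(U_j)\} \tag{2.1}$$

over $P\in\Pi_p$. The left fit $\widehat P_x^-$ minimizes the corresponding sum over $X_j<x$. Put $\widehat\eta_\pm(x)=\widehat P_x^\pm(0)$, with the value $0$ if there is no unique minimizer, and put $\widehat\Delta=\widehat\eta_+-\widehat\eta_-$. The conditions on the kernel, the bandwidth and the design are these.

(A2) $K$ is continuously differentiable and nonincreasing on $[0,1]$, positive on $[0,1)$, and zero on $[1,\infty)$.

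(A3) $h\to0$ and $nh/\log n\to\infty$.

(A4) $f$ is continuous and positive on $[0,1]$.

A *scale* is a continuously differentiable function $G$ on the real line with $G'>0$. The link scale is $G(z)=z$, the mean scale is $G=b'$, and the variance-stabilizing scale is

$$G_*(z)=\int_0^z\sqrt{b''(a)}\,da .$$

Let $Q\subset(0,1)$ be a closed interval with $\tau$ in its interior, and define

$$\widehat\Gamma(x)=G(\widehat\eta_+(x))-G(\widehat\eta_-(x)).$$

The estimator $\widehat\tau_G$ maximizes $|\widehat\Gamma|$ over $Q$. Since the supremum need not be attained, a maximizer means any measurable choice that comes within $n^{-2}$ of it. The scale has no effect on the fits themselves.

To describe the limit of $\widehat\Gamma$, let

$$d(a,z)=b(z)-b(a)-b'(a)(z-a)$$

be the Kullback–Leibler divergence, or half the deviance. For $0\le t\le1$, let $\theta(u)$ equal $\alpha$ for $u<t$ and $\gamma$ for $u\ge t$. Let $P_{t,\alpha,\gamma}$ minimize

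$$\int_0^1K(u)\,d(\theta(u),P(u))\,du \tag{2.2}$$

over $\Pi_p$, and write $\pi(t;\alpha,\gamma)=P_{t,\alpha,\gamma}(0)$. The criterion is strictly convex and jointly continuous. It is also coercive, since $d(a,z)\ge c|z|-C$ with $c>0$, locally uniformly in $a$. Hence the minimizer exists, is unique, and is continuous in $(t,\alpha,\gamma)$. It is the constant $\gamma$ when $t=0$ and the constant $\alpha$ when $t=1$.

The limiting difference at $x=\tau+sh$ is the continuous function

$$\Gamma(s)=\begin{cases}G(\pi(-s;\eta_-,\eta_+))-G(\eta_-),&-1\le s\le0,\\ G(\eta_+)-G(\pi(s;\eta_+,\eta_-)),&0\le s\le1,\\ 0,&|s|>1.\end{cases} \tag{2.3}$$

## 3. ASYMPTOTIC PROPERTIES

The first result holds in every family (1.1). Measured in deviance, the displacement of the intercept is always smaller than the step that causes it.

THEOREM 3.1. *Let (A2) hold. For all $p\ge0$, $\alpha\ne\gamma$ and $0<t\le1$,*

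$$d(\alpha,\pi(t;\alpha,\gamma))<d(\alpha,\gamma).$$

In particular, the intercept never reaches or passes $\gamma$. Therefore, on every scale,

$$\operatorname{sgn}(\Delta)\,\Gamma(s)<|\Gamma(0)|\qquad\text{for all }s\ne0. \tag{3.1}$$

A displacement in the opposite direction can still be long, because $d(\alpha,\cdot)$ is not symmetric about $\alpha$. It is controlled under one further assumption.

(A5) The function $\log b''$ is concave.

If $V$ is the variance function, defined by $V(b')=b''$, then $(\log b'')'=V'(b')$. So (A5) says that $V$ is concave. It holds for the Gaussian, Poisson and binomial families.

THEOREM 3.2. *Let (A2) and (A5) hold. For all $p\ge0$, $\alpha\ne\gamma$ and $0<t\le1$, the scale $G=G_*$ satisfies*

$$|G(\pi(t;\alpha,\gamma))-G(\alpha)|<|G(\gamma)-G(\alpha)|. \tag{3.2}$$

On the link scale and on the mean scale, inequality (3.2) can be strictly reversed.

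THEOREM 3.3. *Let (A2) hold.*

*(a) Let the family be Poisson or binomial, let $p\ge1$, and suppose that $K(1-v)/v^\nu$ has a finite positive limit as $v\downarrow0$, for some $\nu>0$. For each $\gamma$ there is $c>0$ such that, for all sufficiently negative $\alpha$,*

$$\max_t\{\alpha-\pi(t;\alpha,\gamma)\}\ge c\exp\Big\{\frac{p(\gamma-\alpha)}{p+\nu+1}\Big\}.$$

*(b) Let the family be Poisson and let $p=2$. Suppose that $K(u)=K(0)+O(u^2)$ as $u\downarrow0$ and that $\int uK<3\int u^2K$. Whenever $\alpha-\gamma$ is sufficiently large,*

$$\max_t\{e^{\pi(t;\alpha,\gamma)}-e^\alpha\}>e^\alpha>e^\alpha-e^\gamma .$$

The next theorem transfers these facts to the estimator.

THEOREM 3.4. *Let (A1)–(A4) hold, and let $G$ be any scale.*

*(a) If $|\Gamma(s)|<|\Gamma(0)|$ for all $s\neq0$, then*

$$\widehat\tau_G-\tau=O_p(n^{-1}),\qquad \widehat\Delta(\widehat\tau_G)=\widehat\Delta(\tau)+O_p((nh)^{-1})\xrightarrow{\,p\,}\Delta. \tag{3.3}$$

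*(b) If $\max_s|\Gamma(s)|>|\Gamma(0)|$, then for some $c>0$,*

$$\Pr\big\{ch\le|\widehat\tau_G-\tau|\le h\ \text{ and }\ \Delta\,\widehat\Delta(\widehat\tau_G)<0\big\}\to1. \tag{3.4}$$

*(c) A maximizer of $\operatorname{sgn}(\Delta)\widehat\Gamma$ over $Q$ always satisfies (3.3).*

Combining (2.3) with Theorems 3.2–3.4 answers the questions of Section 1.

COROLLARY 3.1. *Let (A1)–(A4) hold.*

*(a) Under (A5), the variance-stabilizing scale gives (3.3) for every $p\ge0$ and every pair $\eta_-\ne\eta_+$.*

*(b) In the setting of Theorem 3.3(a), with $\max(\eta_-,\eta_+)$ fixed, the link scale gives (3.4) for every sufficiently large $|\Delta|$.*

*(c) In the setting of Theorem 3.3(b), the mean scale gives (3.4) for every sufficiently large $|\Delta|$.*

The jump is fixed as $n\to\infty$ in all three statements.

Lemma 5.4 below shows in what sense the order is unimportant. Close to $\tau$, the order and the kernel enter the leading term of $\widehat\Gamma(x)-\widehat\Gamma(\tau)$ only through a positive factor. At distance $O(n^{-1})$ this term involves $O_p(1)$ observations. Its limit is therefore of compound Poisson type, as in Grégoire and Hamrouni (2002), rather than the Brownian limit stated in Huh (2004). No result of the latter paper is used here.

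## 4. PRACTICAL IMPLEMENTATIONS

Using $G_*$ requires only a transformation of the two fitted means $\widehat m_\pm=b'(\widehat\eta_\pm)$. For Bernoulli and Poisson responses respectively, one maximizes

$$\Big|\arcsin\sqrt{\widehat m_+(x)}-\arcsin\sqrt{\widehat m_-(x)}\Big|\qquad\text{and}\qquad\Big|\sqrt{\widehat m_+(x)}-\sqrt{\widehat m_-(x)}\Big| .$$

The jump may afterwards be reported on any scale. For a family outside (A5), two passes can be used. When $p=0$ the intercept stays between the two levels, so Theorem 3.4(a) gives a consistent estimate of the sign of $\Delta$. Theorem 3.4(c) then applies with any order.

The kernel in the simulations of Huh (2004) is the biweight, proportional to $(1-u^2)^2$. It satisfies (A2) and the conditions of both parts of Theorem 3.3. Indeed $\nu=2$, and the two integrals in part (b) are proportional to $1/6$ and $8/105$.

For an explicit failure, take this kernel, Poisson responses and $p=1$. Let the mean rise from $1$ to $1000$, so that $\Delta<6.91$, and let $t=5/6$. Put $v=1-u$ and $K=v^2(2-v)^2$, write the fit as $a-\beta v$, and let $I_i(\beta)=\int_0^1v^{i+2}(2-v)^2e^{-\beta v}dv$. The likelihood equations are

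$$e^aI_0(\beta)=5.954\ldots,\qquad I_1(\beta)/I_0(\beta)=0.1743\ldots .$$

The ratio decreases in $\beta$ and equals $0.1750\ldots$ at $\beta=16$, so $\beta>16$. Also $e^\beta I_0(\beta)$ increases and $I_0(16)=0.001609\ldots$. Hence the intercept $a-\beta$ is below $-7.78$. On the link scale, a false fall of more than $7.78$ thus beats a true rise of less than $6.91$, and (3.4) holds. On the square-root scale the same false fall is less than $1$, while the rise exceeds $30$.

The jump in the Poisson example of Huh (2004) is far smaller, and no failure is claimed for it. The margin obtained for the mean scale in the proof of Theorem 3.3(b) is slight, in contrast with the link scale.

For Poisson responses and this kernel, consider the Box–Cox scales $(m^\lambda-1)/\lambda$. The exponents for which (3.2) holds for all $p,t,\alpha,\gamma$ form an interval that contains $1/2$ and lies inside $(0,1)$. To see this, note that by Theorem 3.1 only the case of $\pi$ and $\gamma$ on opposite sides of $\alpha$ matters. There (3.2) compares $e^\alpha$ with the power mean of order $\lambda$ of $e^\pi$ and $e^\gamma$, which is monotone in $\lambda$. The end points of the interval are not determined here.

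Finally, monotonicity of the kernel cannot simply be dropped. For Gaussian responses, $p=1$, $t=1/2$ and $K$ uniform on $[1/2-\varepsilon,1/2+\varepsilon]$, one finds $\pi-\alpha=(\gamma-\alpha)\{1/2-3/(8\varepsilon)\}$. This reverses (3.2) when $\varepsilon<1/4$, and the reversal persists for nearby smooth kernels with $K(0)>0$.

## 5. PROOFS

Write $P=P_{t,\alpha,\gamma}$ and $e=b'(P)-b'(\theta)$. The residual $e$ has the sign of $P-\theta$, and the minimizer of (2.2) satisfies

$$\int_0^1K(u)e(u)r(u)\,du=0\qquad\text{for all }r\in\Pi_p. \tag{5.1}$$

Testing an orthogonality relation against a polynomial with prescribed signs is the classical device behind the Chebyshev–Markov–Stieltjes inequalities; see Karlin and Studden (1966). Here the test polynomials are obtained from $P'$ by exchanging some of its zeros for zeros of $e$.

LEMMA 5.1. *Let (A2) hold, and let $p\ge1$, $0<t<1$ and $\alpha<\gamma$. Let $y_1<\dots<y_k$ be the sign changes of $P-\alpha$ in $(0,t)$, and let $\mathcal C$ be the set of zeros of $P'$. If $k=0$, then $\alpha\le P(0)<\gamma$. If $k\ge1$, the following hold with $y=y_k$.*

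*(a) There is $w>t$ with $P(w)=\gamma$ such that $P'$ is positive and log-concave on $[y,w]$.*

*(b) There is a rational function $B$, positive and nonincreasing on $(-\infty,w)$, such that $eP'B<0$ almost everywhere on $(t,1)$.*

*(c) For $z\in\{0,y\}\cup(\mathcal C\cap(0,y))$, the function*

$$A_z(u)=\prod_{y_i<z}(u-y_i)\Big/\prod_{c\in\mathcal C\cap(0,z]}(u-c)$$

*is positive and nonincreasing on $(z,\infty)$, and $eP'A_z$ does not change sign on $(0,z)$. Moreover, $P'A_zB$ belongs to $\Pi_p$ and vanishes at $w$.*

PROOF. The residual is not zero almost everywhere. It has at least $p+1$ sign changes in $(0,1)$, since otherwise a polynomial $r$ with the same signs would contradict (5.1). In particular, $P$ is not constant. Let $w_1<\dots<w_l$ be the sign changes of $P-\gamma$ in $(t,1)$. Then $k,l\le p$ and $k+l\ge p$. Call the intervals $(y_i,y_{i+1})$ and $(w_j,w_{j+1})$ gaps. Each gap contains a sign change of $P'$.

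Suppose that $e$ does not change sign at $t$. Then $k+l\ge p+1$, so $k,l\ge1$, and the crossings at $y_k$ and $w_1$ have opposite directions. Thus $P'$ also vanishes in $(y_k,w_1)$, and has at least $k+l-1\ge p$ zeros, which is impossible. So $e$ changes sign at $t$. A change from negative to positive would require $\gamma\le P(t)\le\alpha$. Hence the change is from positive to negative, and the crossings at $y_k$ and $w_1$, when present, are upward.

If $kl=0$, there are $p-1$ gaps and they account for all zeros of $P'$. When $k=0$, it follows that $P$ increases on $[0,w_1]$ and $\alpha\le P(0)<\gamma$. When $l=0$, it follows that $P'>0$ on $[y_k,\infty)$, and $P$ reaches $\gamma$ on this half-line at a point of $[1,\infty)$. In that case call this point $w_1$ and, in the definition of $B$ below, take $l=1$.

If $kl>0$, there are at least $p-2$ gaps. Besides one simple zero in each gap, $P'$ then has at most one further zero, which is real and simple. This zero is not a crossing point, since it is a strict local extremum of $P$. Nor does it lie in a gap or in $(y_k,w_1)$, since the directions of the crossings fix the parity of the number of sign changes of $P'$ in those intervals. So it lies outside $[y_1,w_l]$.

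In every case $P'$ has only real zeros, and so it is log-concave on each interval where it is positive. This proves (a) with $w=w_1$.

Define

$$B(u)=\prod_{j=1}^l(w_j-u)\Big/\prod_{c\in\mathcal C\cap(t,1)}(c-u).$$

Pair each pole $c$ with the $w_j$ immediately to its left. Distinct poles receive distinct partners, and at most the factor $w_l-u$ is left over. This factor and the ratios $(w_j-u)/(c-u)$ are positive and decreasing for $u<w$. On $(t,1)$ the functions $B$ and $eP'$ change sign at the same points, and their product is negative just to the right of $t$. This proves (b).

For (c), pair each $y_i<z$ with the zero $c$ of $P'$ in $(y_i,y_{i+1})$. By the choice of $z$, we have $c\le z$. The ratios $(u-y_i)/(u-c)$, and any unpaired factor $1/(u-c)$, are positive and decreasing for $u>z$. On $(0,z)$ the functions $A_z$ and $eP'$ change sign at the same points. Finally, the poles of $A_zB$ are simple and are cancelled by $P'$, and the degree of its numerator exceeds that of its denominator by at most one. □

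The next lemma is a differential form of the cross-ratio inequality for log-concave densities; see Lovász and Vempala (2007). A proof is included for completeness.

LEMMA 5.2. *Let $F$ be a smooth map of $[y,w]$ onto $[0,1]$ whose derivative is positive and log-concave. Then*

$$\frac{u-y}{w-u}\cdot\frac{1-F(u)}{F(u)}$$

*is nonincreasing on $(y,w)$.*

PROOF. Fix $u$ and let $\lambda=(\log F')'(u)$. Then $F'(v)\le F'(u)e^{\lambda(v-u)}$ on $[y,w]$. Integrate over $[y,u]$ and over $[u,w]$, and use $x/(e^x-1)\ge1-x/2$, valid for all real $x$. The result is

$$\frac{F'(u)}{F(u)}\ge\frac1{u-y}+\frac\lambda2,\qquad\frac{F'(u)}{1-F(u)}\ge\frac1{w-u}-\frac\lambda2 .$$

Adding these shows that the logarithmic derivative of the stated function is nonpositive. □

LEMMA 5.3. *Let (A1)–(A4) hold, and let $\Phi$ be a uniformly bounded, equicontinuous family of functions on $[0,1]$. For $i=0,1$, uniformly in $x\in Q$ and $\varphi\in\Phi$,*

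$$\frac1{nh}\sum_{x\le X_j\le x+h}\varphi(U_j)Y_j^i=f(x)\int_0^1\varphi(u)\,m(x+hu)^i\,du+o_p(1), \tag{5.2}$$

*and likewise for the left window. Furthermore,*

$$\sup_{x\in Q}\big|\widehat\Gamma(x)-\Gamma((x-\tau)/h)\big|=o_p(1). \tag{5.3}$$

*If $\delta_n\to0$, the polynomials $\widehat P_x^\pm$ converge in probability to the constants $\eta_\pm$, uniformly for $|x-\tau|\le\delta_nh$.*

PROOF. Fix $\delta>0$ and cut $[0,1]$ into cells of length $\delta h$. Since $\eta$ is bounded, $E(e^{|Y|}\mid X=x)$ is bounded. By Bernstein's inequality, the sum of $1$, $Y_j$ or $|Y_j|$ over a cell deviates from its mean by more than $\varepsilon nh$ with probability at most $2e^{-cnh}$, where $c=c(\varepsilon,\delta)>0$. There are $O(n)$ cells, so by (A3) the largest deviation is $o_p(nh)$.

Now replace $\varphi$ by a constant on each cell. After division by $nh$, the error, including that from the two end cells, is at most a constant times the sum of $\delta$ and the modulus of continuity of $\Phi$ at $\delta$, plus $o_p(1)$. Letting $\delta\to0$ gives (5.2).

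By (5.2) and (A1), the criterion (2.1) divided by $nhf(x)$ equals (2.2), up to a term free of $P$ and an error $o_p(1)$. This holds uniformly in $x$ and on bounded subsets of $\Pi_p$. Here $\theta$ is the constant $\eta(x)$ if $\tau\notin(x,x+h]$, and otherwise it is the step from $\eta_-$ to $\eta_+$ at $(\tau-x)/h$.

The parameters $(t,\alpha,\gamma)$ range over a compact set. So on a sphere of any fixed radius about its minimizer, (2.2) exceeds its minimum by an amount bounded away from zero. By convexity, with probability tending to one, all the sample fits exist and lie inside these spheres. They are unique because, by (5.2), the Hessians are positive definite. The same argument applies on the left. The remaining assertions follow from the continuity of $P_{t,\alpha,\gamma}$. □

Put $m_\pm=b'(\eta_\pm)$, $\mathbf z(u)=(1,u,\dots,u^p)^T$ and $\mathbf M=\int_0^1K\mathbf z\mathbf z^T$. Let $\kappa>0$ be $K(0)/f(\tau)$ times the first diagonal entry of $\mathbf M^{-1}$. Define

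$$I_x=\{j:\min(x,\tau)\le X_j<\max(x,\tau)\},\qquad T(x)=n|x-\tau|+\sum_{j\in I_x}(1+|Y_j|).$$

LEMMA 5.4. *Let (A1)–(A4) hold and let $\delta_n\to0$. Uniformly for $|x-\tau|\le\delta_nh$,*

$$nh\{\widehat\eta_\pm(x)-\widehat\eta_\pm(\tau)\}=\mp\frac{\kappa\operatorname{sgn}(x-\tau)}{b''(\eta_\pm)}\sum_{j\in I_x}(Y_j-m_\pm)+o_p(1)T(x).$$

PROOF. Consider the right fit. Put

$$\varphi_j(u)=K(u)\mathbf z(u)\{Y_j-b'(\widehat P_\tau^+(u))\},\qquad S(x)=\sum_{X_j\ge x}\varphi_j\Big(\frac{X_j-x}h\Big),$$

so that $S(\tau)=0$. As $x$ increases past $X_j$, the function $S$ jumps by $-\varphi_j(0)$. It has no other jumps, because $K(1)=0$. Between jumps it is absolutely continuous, with derivative $-h^{-1}\sum_{x\le X_j\le x+h}\varphi_j'(U_j)$.

By Lemma 5.3, $\widehat P_\tau^+$ tends to $\eta_+$ and its derivative tends to zero. Also $m(x+hu)\to m_+$ uniformly for $\delta_n\le u\le1$. Hence (5.2) shows that the derivative of $S$ is $o_p(n)$ uniformly. Therefore

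$$S(x)=-\operatorname{sgn}(x-\tau)K(0)\mathbf z(0)\sum_{j\in I_x}(Y_j-m_+)+o_p(1)T(x).$$

The score at $x$ vanishes at $\widehat P_x^+$. So $S(x)$ equals the coefficient vector of $\widehat P_x^+-\widehat P_\tau^+$ multiplied by the Hessian of (2.1), averaged along the segment between the two fits. By Lemma 5.3 this matrix is $nh\{f(\tau)b''(\eta_+)\mathbf M+o_p(1)\}$ uniformly. Solving for the first coefficient gives the claim. For the left fit, observations enter the window as $x$ passes them, which reverses the sign. □

In the next two proofs we may assume $\alpha<\gamma$, because replacing $b(z)$ by $b(-z)$ preserves the assumptions. Both theorems are immediate if $\alpha\le P(0)<\gamma$. This covers the cases $p=0$, $t=1$ and $k=0$, so parts (a)–(c) of Lemma 5.1 may be used.

PROOF OF THEOREM 3.1. Let $D(u)=d(\alpha,P(u))$ on $[0,t]$, so that $D'=eP'$ on $(0,t)$. We show that $D$ attains its maximum only at $t$.

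Suppose that the maximum is attained at some $z<t$. Since $D$ increases strictly on $[y,t]$, we have $z<y$ and $D(z)>0$. Thus $e(z)\ne0$, and either $z=0$ or $z\in\mathcal C$. Take $r=P'A_zB\in\Pi_p$, and split the integral in (5.1) into three parts.

On $(t,1)$, Lemma 5.1 gives $er<0$ almost everywhere.

If $z>0$, then just to the left of $z$ we have $D'>0$, and $A_z<0$ because of its simple pole at $z$. By Lemma 5.1(c), $er\le0$ throughout $(0,z)$.

On $(z,t)$ we have $Ker=WD'$, where $W=KA_zB$ is positive and nonincreasing. Each set $\{W>\lambda\}$ is an interval from $z$ to some $u_\lambda\in[z,t]$. Since $WD'$ is bounded, Fubini's theorem gives

$$\int_z^tWD'\,du=\int_0^\infty\{D(u_\lambda)-D(z)\}\,d\lambda\le0 .$$

The three parts together give $\int_0^1Ker<0$, which contradicts (5.1). As $\alpha<P(t)<\gamma$ by Lemma 5.1(a), we conclude that

$$d(\alpha,P(0))<d(\alpha,P(t))<d(\alpha,\gamma). \tag{5.4}$$

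□

PROOF OF THEOREM 3.2. Put $\Psi=G_*(\gamma)-G_*(\alpha)$ and $\psi(z)=\{G_*(z)-G_*(\alpha)\}/\Psi$. Theorem 3.1 gives $\psi(P(0))<1$, so it remains to prove that $\psi(P(0))>-1$. By (5.4), it suffices to show that

$$d(\alpha,P(t))<0.4\,\Psi^2,\qquad\text{whereas}\qquad d(\alpha,z)>0.4\,\Psi^2\ \text{ if }\psi(z)\le-1. \tag{5.5}$$

Define a positive function $\sigma$ on the range of $\psi$ by $\sigma(\psi(z))=\sqrt{b''(z)}$. Then $\sigma'(\psi(z))=\frac12\Psi\,(\log b'')'(z)$, so $\sigma$ is concave by (A5). Put

$$N(s)=\frac1{\sigma(s)}\int_0^s\sigma,\qquad\overline N(s)=\frac1{\sigma(s)}\int_s^1\sigma .$$

Under the substitution $s=\psi(z)$,

$$\{b'(z)-b'(\alpha)\}\,dz=\Psi^2N(s)\,ds,\qquad\{b'(\gamma)-b'(z)\}\,dz=\Psi^2\overline N(s)\,ds. \tag{5.6}$$

In particular, $d(\alpha,z)=\Psi^2\int_0^{\psi(z)}N$.

Since $\sigma$ is positive and concave, $\sigma(s)/(1-s)$ is nondecreasing for $s<1$, and $\sigma(s)/s$ is nonincreasing for $s>0$. Hence, for $0<s<1$,

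$$N(s)\le\frac{s(2-s)}{2(1-s)},\qquad\overline N(s)\le\frac{1-s^2}{2s},\qquad-N(-s)\ge\frac{s(2+s)}{2(1+s)}, \tag{5.7}$$

where the last bound applies when $-s$ is in the range of $\psi$. If $\psi(z)\le-1$, that bound gives

$$\frac{d(\alpha,z)}{\Psi^2}\ge\int_0^1\frac{s(2+s)}{2(1+s)}\,ds=\frac34-\frac{\log2}2>0.403 .$$

This is the second part of (5.5).

For the first part, use the test function

$$r(u)=P'(u)A_y(u)B(u)\,\frac{u-y}{w-u},$$

which belongs to $\Pi_p$ by Lemma 5.1(c). Just to the left of $y$ we have $e<0$, $P'>0$ and $A_y>0$. Thus $eP'A_y\le0$ on $(0,y)$, and so $er\ge0$ there. If $w<1$, Lemma 5.1(b) gives $er\ge0$ on $(w,1)$ as well. Since $K$ vanishes beyond $1$, (5.1) yields in every case

$$\int_y^wKer\,du\le0. \tag{5.8}$$

Let $F=\psi\circ P$ on $[y,w]$. Apply Lemma 5.2 to $(P-\alpha)/(\gamma-\alpha)$ on $[y,w]$, using Lemma 5.1(a), and to $\psi$ on $[\alpha,\gamma]$, using (A5). It shows that both

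$$\frac{u-y}{w-u}\cdot\frac{\gamma-P(u)}{P(u)-\alpha}\qquad\text{and}\qquad\frac{P(u)-\alpha}{\gamma-P(u)}\cdot\frac{1-F(u)}{F(u)}$$

are nonincreasing on $(y,w)$. Consequently $Kr=\Omega P'F/(1-F)$ there, where $\Omega$ is nonnegative and nonincreasing and $\Omega(t)>0$.

The bounded function $eP'F/(1-F)$ is positive on $(y,t)$ and negative on $(t,w)$. Replacing $\Omega$ by $\Omega(t)$ therefore cannot increase the integral in (5.8). With $\xi=F(t)$, relations (5.6) and (5.7) now give

$$\int_0^\xi N(s)\frac s{1-s}\,ds\le\int_\xi^1\overline N(s)\frac s{1-s}\,ds\le\int_\xi^1\frac{1+s}2\,ds. \tag{5.9}$$

If $\xi\le5/7$, the first bound in (5.7) gives

$$\int_0^\xi N\le\frac12\log\frac72-\frac{45}{196}<0.397 .$$

Suppose instead that $\xi>5/7$. The function $N(s)\{1-s/(1-s)\}$ is nonpositive for $s\ge1/2$. For $s<1/2$ it is at most $s$, by (5.7) and the inequality $(2-s)(1-2s)\le2(1-s)^2$. Together with (5.9), this gives

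$$\int_0^\xi N\le\frac18+\int_{5/7}^1\frac{1+s}2\,ds=\frac18+\frac{13}{49}<0.391 .$$

Since $d(\alpha,P(t))=\Psi^2\int_0^\xi N$, the proof of (5.5) is complete. □

PROOF OF THEOREM 3.3. (a) Here $b(z)$ is $e^z$ or a positive multiple of $\log(1+e^z)$. Thus $b$ is positive, and both $b$ and $b'$ are asymptotic to a positive multiple of $e^z$ as $z\to-\infty$. Normalize $K$ so that $K(1-v)/v^\nu\to1$.

Put $t=1-s$, $q(v)=P(1-sv)$ and $K_s(v)=s^{-\nu}K(1-sv)$ for $0\le v\le1/s$. Then $K_s(v)\le Cv^\nu$, and $K_s(v)\to v^\nu$ as $s\to0$. The polynomial $q$ minimizes

$$J_s(q)-b'(\alpha)\int_1^{1/s}K_sq\,dv,\qquad J_s(q)=\int_0^{1/s}K_s\{b(q)-b'(\gamma)q1_{[v\le1]}\}\,dv. \tag{5.10}$$

Consider the limiting functional

$$J(q)=\int_0^\infty v^\nu\{b(q)-b'(\gamma)q1_{[v\le1]}\}\,dv$$

on $\Pi_p$. It is finite exactly when $q(v)\to-\infty$ as $v\to\infty$, and it is strictly convex on that set. It is coercive because of the integral over $[0,1]$, and lower semicontinuous by Fatou's lemma. So it has a unique minimizer $q_*$, which is nonconstant and has a negative leading coefficient.

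The degree of $q_*$ is exactly $p$. Otherwise the residual $e_*=b'(q_*)-b'(\gamma)1_{[v\le1]}$, which is positive for $v>1$, would have at most $p$ sign changes on $(0,\infty)$. Let $r\in\Pi_p$ be the monic polynomial with simple zeros at those points. Since $r>0$ for $v>1$, dominated convergence shows that the right derivative of $J(q_*-\varepsilon r)$ at $\varepsilon=0$ is $-\int v^\nu e_*r<0$. This contradicts minimality.

Choose a closed ball $\mathcal B\subset\Pi_p$ about $q_*$ on which the coefficient of $v^p$ is at most some $-c_0<0$. On $\mathcal B$, the functional $J$ is continuous and $J_s\to J$ uniformly. On the boundary of $\mathcal B$, it exceeds $J(q_*)$ by a fixed positive amount.

Now determine $s$ by $b'(\alpha)=\delta s^{p+\nu+1}$. The term subtracted from $J_s$ in (5.10) is at most $C\delta$ in absolute value on $\mathcal B$. Fix $\delta$ small enough. By convexity, the minimizer of (5.10) then lies in $\mathcal B$ for all sufficiently negative $\alpha$. Hence, for such $\alpha$,

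$$\pi(1-s;\alpha,\gamma)=q(1/s)\le-\tfrac12c_0s^{-p}.$$

Since $s^{-p}$ is of exact order $\exp\{-p\alpha/(p+\nu+1)\}$, which dominates $|\alpha|$, part (a) follows.

(b) In the Poisson family, adding a constant to $\alpha$ and $\gamma$ adds the same constant to $P$. So take $\alpha=0$, and normalize $K(0)=1$. Put $\kappa_i=\int_0^1u^iK$. Since $\kappa_1<3\kappa_2$, there is $c>0$ with

$$c\kappa_2>1/6\qquad\text{and}\qquad c\kappa_1<1/2 .$$

Define $L$ by $e^\gamma=cL^{-3}$, take $t=1/L$, and let $L\to\infty$. Write $q(v)=P(v/L)=a_0-a_1v+a_2v^2$, and let $\mu$ be the measure with density $K(v/L)e^{q(v)}$ on $[0,L]$. By (5.1),

$$\int v^i\,d\mu=\frac1{i+1}+c\kappa_iL^{i-2}+O(L^{-2}),\qquad i=0,1,2. \tag{5.11}$$

In particular, the second moment tends to a limit greater than $1/2$.

We first find the limits of the coefficients. In the variable $v$, the criterion $L$ times (2.2) is bounded at the competitor $-v$. Hence $\int_0^1d(0,q)\,dv$ is bounded, and so are the coefficients of $q$. Let $q_\infty$ be a subsequential limit, with quadratic coefficient $a_\infty$. By (5.11) and uniform integrability, $e^{q_\infty}$ is a probability density on $[0,\infty)$ with mean $1/2$. Thus $a_\infty\le0$.

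The density $2e^{-2v}$ has the same mass and mean, so

$$0\le\int_0^\infty(e^{q_\infty}-2e^{-2v})(q_\infty-\log2+2v)\,dv=a_\infty\Big(\int_0^\infty v^2e^{q_\infty}dv-\frac12\Big).$$

If $a_\infty<0$, dominated convergence and (5.11) make the last bracket positive, which is a contradiction. Hence $a_0\to\log2$, $a_1\to2$ and $a_2\to0$.

Next, $a_2L\to2$. Indeed, if $a_2L\le2-\varepsilon$ along a subsequence, then eventually $q\le a_0-\varepsilon v/2$ on $[0,L]$, and the second moment of $\mu$ would tend to $1/2$. If $a_2L\ge2+\varepsilon$ along a subsequence, then eventually $q\ge a_0$ on $[\rho L,L]$ for a fixed $\rho<1$, and the mass of $\mu$ would diverge.

It follows that $q\le a_0-v/2$ on $[0,L/2]$ for large $L$. Also $\mu[L/2,L]=O(L^{-2})$, because the second moment is bounded. So the truncated moments $\mu_i=\int_0^{L^{1/4}}v^i\,d\mu$ satisfy, by (5.11),

$$\mu_0=1+O(L^{-2}),\qquad\mu_1\le\frac12+\frac{c\kappa_1}L+O(L^{-2}).$$

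On $[0,L^{1/4}]$ the density of $\mu$ is $e^{a_0-a_1v}\{1+a_2v^2+O((1+v^4)L^{-2})\}$. Therefore

$$\mu_0=\frac{e^{a_0}}{a_1}\Big(1+\frac{2a_2}{a_1^2}\Big)+O(L^{-2}),\qquad\mu_1=\frac{e^{a_0}}{a_1^2}\Big(1+\frac{6a_2}{a_1^2}\Big)+O(L^{-2}).$$

Since $2a_2/a_1^2=(1+o(1))/L$, we obtain

$$e^{a_0}=\frac{\mu_0^2}{\mu_1}\Big(1+\frac{1+o(1)}L\Big)\ge2\Big(1+\frac{1-2c\kappa_1+o(1)}L\Big)>2$$

for all large $L$. As $a_0=\pi(t;0,\gamma)$, this proves (b). □

PROOF OF THEOREM 3.4. Take $\Delta>0$; the other case is symmetric.

In case (a), $|\Gamma|$ is continuous, has compact support, and has its only maximum at $0$. In case (c), the same is true of $\Gamma$, by (3.1). In both cases (5.3) gives a deterministic sequence $\delta_n\to0$ such that the estimator lies within $\delta_nh$ of $\tau$ with probability tending to one. With probability tending to one, $\widehat\Gamma$ is also positive throughout this neighborhood, so the two cases can be treated together.

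Put $\omega_\pm=G'(\eta_\pm)/b''(\eta_\pm)>0$ and $Z_j=\omega_+(Y_j-m_+)+\omega_-(Y_j-m_-)$. By Lemma 5.4 and the mean value theorem,

$$nh\{\widehat\Gamma(x)-\widehat\Gamma(\tau)\}=-\kappa\operatorname{sgn}(x-\tau)\sum_{j\in I_x}Z_j+o_p(1)T(x) \tag{5.12}$$

uniformly on the neighborhood. The conditional mean of $Z_j$ tends to $\omega_-(m_+-m_-)$ as $X_j\downarrow\tau$, and to $-\omega_+(m_+-m_-)$ as $X_j\uparrow\tau$. So the leading term in (5.12) has mean at most $-cn|x-\tau|$, for some $c>0$ and all large $n$.

Consider the sums over $I_x$ of the positive part of $Z_j$, of its negative part, and of $1+|Y_j|$. On either side of $\tau$, each is monotone in $n|x-\tau|$, has a mean that is Lipschitz in $n|x-\tau|$, and has variance $O(n|x-\tau|)$. Apply Chebyshev's inequality at the points where $n|x-\tau|=R(1+\varepsilon)^i$, $i=0,1,\dots$, and interpolate by monotonicity. With probability at least $1-C_\varepsilon/R$, all three sums are within $C\varepsilon n|x-\tau|$ of their means whenever $R/n\le|x-\tau|\le\delta_nh$.

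Fix $\varepsilon$ small. With probability at least $1-C_\varepsilon/R-o(1)$, the right side of (5.12) is then at most $-cR/2$ at all such $x$. For large $n$, no such $x$ comes within $n^{-2}$ of the supremum. Letting $R\to\infty$ proves the rate $n^{-1}$. The rest of (3.3) follows from Lemmas 5.3 and 5.4, since the supremum of $T(x)$ over $|x-\tau|\le R/n$ is $O_p(1)$. This proves (a) and (c).

For (b), choose $a$ with $|\Gamma(0)|<a<\max|\Gamma|$. The set $\{s:|\Gamma(s)|\ge a\}$ is a compact subset of $(-1,1)\setminus\{0\}$. By (3.1), $\Gamma\le-a$ on this set. By (5.3), with probability tending to one, $(\widehat\tau_G-\tau)/h$ belongs to it and $\widehat\Gamma(\widehat\tau_G)<0$. Since $\widehat\Gamma$ and $\widehat\Delta$ have the same sign, (3.4) follows. □
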